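# Noise at the Optima Governs the Regret of Online Stochastic Optimization with Time-Varying Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A learner receives one sample per time slot from a changing distribution and competes with the minimizers of the expected convex costs. Cao, Zhang and Poor proved a regret bound of order $\sqrt{T\Delta}$, where $T$ is the horizon and $\Delta$ is the drift of the minimizers. We show that, for Lipschitz costs in $\mathbb R^n$, the horizon can be replaced by the total variance $V$ of the subgradients *at the minimizers*. One algorithm, which knows neither $V$ nor $\Delta$, has regret $\mathcal O\big(\sqrt{(1+\Delta)V}+\sqrt{n\log(n+1)}\,(1+\Delta)\big)$. It also retains the worst-case rate $\mathcal O(\sqrt{T(1+\Delta)})$. No smoothness, curvature or slow variation of the costs is assumed, and the analysis extends to gradients with only a second moment. Lower bounds show that the first term is optimal up to a universal constant, and the second up to a factor $\sqrt{\log(n+1)}$.

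***Index Terms*—** Stochastic optimization, dynamic regret, nonsmooth costs, variance-dependent bounds, work function

## I. Introduction

Adaptive filters and online predictors act on data whose distribution changes while they run. Their error has two sources: the best decision moves, and each sample gives only noisy evidence of its location. This paper determines how much each source costs when the only structure available is convexity.

Let the decisions lie in a ball of radius $R$, let the stochastic gradients have second moment at most $G^2$, and put $B=R+\Delta$. Cao, Zhang and Poor [1, Theorem 1] showed that projected stochastic gradient descent (SGD), tuned to $\Delta$, has regret $\mathcal O(\sqrt{T\Delta})$. The best guarantee known to us under their assumptions is $\mathcal O(G\sqrt{RBT})$, which is attainable without knowing $\Delta$ [3], [4]. This rate charges for the full size of the gradients even when the samples are almost noiseless. The difficulty is that the gradients of a nonsmooth cost need not shrink near its minimizer.

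In the model of [1], where the sample is revealed and the cost function is known, we prove

$$\operatorname{Reg}(T)=\mathcal O\Big(\sigma\sqrt{RBT}+G\min\big\{\sqrt{n\log(n+1)}\,B,\ \sqrt{RBT}\big\}\Big),\tag{1}$$

where $\sigma^2$ bounds the gradient variance. For Lipschitz costs, only the variance at the optimal points matters. Thus the term that grows with the horizon is proportional to the noise level, with no dimension factor and no logarithm. The algorithm uses neither $\sigma$ nor $\Delta$.

We also prove that (1), with $\sqrt n$ in place of $\sqrt{n\log(n+1)}$, is a lower bound for every algorithm, and that no constant step size lets SGD achieve (1). The price of the improvement is computation: our algorithm uses the whole sampled cost and is much more expensive than SGD.

### A. Related Work

Regret against a moving benchmark goes back to Zinkevich [2]. Zhang, Lu and Zhou [3] obtained the optimal worst-case rate by aggregating a geometric grid of step sizes. Aggarwal [4] determined the minimax rate for noisy gradient feedback and arbitrary comparators, including infinite variance. With finite variance it has order $(G+\sigma)\sqrt{RBT}$. Our bound can be smaller because the benchmark consists of minimizers and the sample is observed.

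For the benchmark of minimizers, Yang et al. [5] proved $\mathcal O(\sqrt{T\Delta})$ with noisy gradients. They obtained bounds linear in the drift from exact feedback, either for smooth costs with vanishing gradients at the optima, or for fully observed costs with the drift maximized over all choices of minimizers.

The variance-dependent bounds of [6], [7] involve the noise over the whole domain and the temporal variation of the expected gradients. The drift of the optima controls neither quantity. For static regret, Gao et al. [8] obtain bounds in terms of gradients at the comparator, assuming smoothness. Sakaue [9] gives static small-loss bounds with an additive width-dependent term.

The closest technique is convex body chasing by Steiner points [10]–[12]. Sellke's functional Steiner point [11] averages perturbed minimizers of a work function. For noiseless costs, playing its previous position gives regret $\mathcal O(GB\min\{n,\sqrt{n\log T}\})$. From [11] we take the work function, the averaged conjugate as a potential, and the use of hinge minorants. The use of concentration of measure comes from [10]. For Lipschitz costs with one fixed common minimizer, the cutting-plane method of [13] gives $\mathcal O(GR\sqrt n)$, which is better than (1) by $\sqrt{\log(n+1)}$ in that special case.

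We also use perturbed leaders [14], the nonanticipativity multipliers of Rockafellar and Wets [15], the standard Helly argument for Rado's centerpoint theorem [16], and the idea of merging learners in a chain [17]. Our contribution is a noise-tolerant work-function method, an analysis that pays only for noise at the optima, and a merging rule that preserves the resulting bound up to a constant.

Section II presents the algorithm and its analysis. Section III gives lower bounds, and Section IV concludes.

## II. Noise-Adaptive Online Stochastic Optimization

In this section, each sampled cost is split into a nonnegative convex part and a linear part of mean zero. A single potential controls both parts, so the algorithm never needs to know the splitting. Norms are Euclidean, and $a_+=\max\{a,0\}$.

### A. Problem Formulation

The cost $f:\mathbb R^n\times\Theta\to\mathbb R$ and the set $\mathcal X\subset\mathbb R^n$ are known. The distributions $\mathcal P_1,\dots,\mathcal P_T$ on $\Theta$ are fixed and unknown. In slot $t$ the learner selects $x_t\in\mathcal X$ and then observes $\theta_t\sim\mathcal P_t$, drawn independently of the past. Write

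$$f_t(x)=f(x,\theta_t),\qquad F_t(x)=\mathbb E_{\theta\sim\mathcal P_t}f(x,\theta),\qquad x_t^*\in\arg\min_{\mathcal X}F_t .$$

If minimizers are not unique, our upper bounds hold for every deterministic choice of them.

**Example.** Consider a robust version of the adaptive filter in [1]. The sample is $\theta_t=(d_t,u_t)$, where $d_t=u_t^{\mathsf T}x_t^*+\nu_t$ and $\|u_t\|\le G$. Given $u_t$, the noise $\nu_t$ is symmetric. It is integrable and is nonzero with probability at most $\epsilon$. The cost is $f(x,d,u)=|d-u^{\mathsf T}x|$. The law of $u_t$ may change arbitrarily, and no excitation condition is imposed.

### B. Algorithm and Performance Metric

Let $M(x,\theta)$ be the largest norm of a subgradient of $f(\cdot,\theta)$ at $x$. For differentiable costs, the following are the assumptions of [1], with $G^2$ in place of their $H$.

*Assumption 1:* $\mathcal X$ is nonempty, compact and convex, and $\|x\|\le R$ on $\mathcal X$, where $R>0$.

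*Assumption 2:* $f$ is convex in $x$ and measurable in $\theta$, and each $F_t$ is finite on $\mathcal X$.

*Assumption 3:* For a known $G>0$, we have $\mathbb E_{\mathcal P_t}M(x,\theta)^2\le G^2$ for all $x\in\mathcal X$ and all $t$.

Performance is measured by

$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(\mathbb EF_t(x_t)-F_t(x_t^*)\big).$$

*1) A learner with one parameter:* Fix $\kappa>0$, which acts as a price per unit of movement. Define the work functions on $\mathcal X$ by $W_0=0$ and

$$W_t(x)=\min_{y\in\mathcal X}\big\{W_{t-1}(y)+f_t(y)+\kappa\|x-y\|\big\}.\tag{2}$$

They are convex and $\kappa$-Lipschitz. For $z\in\mathbb R^n$, put

$$r_z(x)=\frac{\kappa}{4R}\|x\|^2-\tau z^{\mathsf T}x,\qquad \tau=\frac{\kappa}{6\sqrt n}.$$

For a continuous convex $W$ on $\mathcal X$, let $y(W,z)$ be the unique minimizer of $W+r_z$ on $\mathcal X$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Set

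$$s=\sqrt{2\ln(4n+4)}\ge2,\qquad L=6s\sqrt n,$$

and for a unit vector $e$ let $A_e=\{z:\|z\|\le2\sqrt n,\ e^{\mathsf T}z\le s\}$.

*Definition 1:* A point $x\in\mathcal X$ is a *center* of $W$ if, for every unit vector $e$ and every affine function $a$ with gradient $e$,

$$a(x)\le2\int_{A_e}a\big(y(W,z)\big)_+\,d\gamma(z).\tag{3}$$

Centers exist by Lemma 2 below, and they form a compact convex set. In slot $t$, the learner with price $\kappa$ proposes the least-norm center of $W_{t-1}$. This choice is measurable, since by continuity a fixed countable dense family of the constraints (3) suffices.

*2) Merging the learners:* Let $K=\lceil\log_8\sqrt T\rceil$ and $\kappa_k=8^kG$ for $0\le k\le K$. For $k\ge1$, define

$$b_k=2^{k+3}GR,\qquad c_k=\kappa_kR,\qquad q_k(S)=\frac1{c_k}\int_0^{c_k}\frac{dr}{1+\exp((r-S)/b_k)} .$$

**Algorithm 1** Merged work-function centers

Initialize $W_0^k=0$ and $S_0^k=0$ for all $k$. For $t=1,\dots,T$:

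1. For $k=0,\dots,K$, let $x_t^k$ be the least-norm center of $W_{t-1}^k$ at price $\kappa_k$.
2. Put $w_t^0=x_t^0$. For $k=1,\dots,K$, put $p_t^k=q_k(S_{t-1}^k)$ and $w_t^k=(1-p_t^k)w_t^{k-1}+p_t^kx_t^k$.
3. Play $x_t=w_t^K$ and observe $\theta_t$.
4. Update each $W^k$ by (2) with $\kappa=\kappa_k$. For $k\ge1$, put $S_t^k=S_{t-1}^k+f_t(w_t^{k-1})-f_t(x_t^k)$.

### C. Performance Analysis

*Definition 2:* The *drift* is $\Delta=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$, and $B=R+\Delta$.

*Definition 3:* A *multiplier* for slot $t$ is a measurable map $\zeta_t:\Theta\to\mathbb R^n$ such that $\mathbb E_{\mathcal P_t}\zeta_t=0$, $\mathbb E_{\mathcal P_t}\|\zeta_t\|^2\le G^2$, and $x_t^*$ minimizes $f(x,\theta)-\zeta_t(\theta)^{\mathsf T}x$ on $\mathcal X$ for $\mathcal P_t$-almost every $\theta$.

*Lemma 1:* A multiplier exists. For differentiable costs, one may take $\zeta_t(\theta)=\nabla f(x_t^*,\theta)-\mathbb E_{\mathcal P_t}\nabla f(x_t^*,\cdot)$.

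This classical fact is proved in the Appendix. Fix any multipliers, and define the *noise at the optima* and the *gradient tail* by

$$V=\sum_{t=1}^T\mathbb E_{\mathcal P_t}\|\zeta_t\|^2,\qquad Q=\sum_{t=1}^T\sup_{x\in\mathcal X}\mathbb E_{\mathcal P_t}\big(M(x,\theta)-G\big)_+^2 .$$

Both are at most $G^2T$. Writing $\zeta_t$ for $\zeta_t(\theta_t)$, define $h_t$ by

$$f_t(x)=f_t(x_t^*)+h_t(x)+\xi_t(x),\qquad \xi_t(x)=\zeta_t^{\mathsf T}(x-x_t^*).\tag{4}$$

The function $h_t$ is convex, and its subgradients at $x$ have norm at most $\Gamma_t(x):=M(x,\theta_t)+\|\zeta_t\|$. Since $h_t(x_t^*)=0$, almost surely

$$0\le h_t(x)\le2R\,\Gamma_t(x)\quad\text{for all }x\in\mathcal X.\tag{5}$$

If each $y_t\in\mathcal X$ is chosen before $\theta_t$ is seen, then $\mathbb E\xi_t(y_t)=0$. The regret of such a sequence is therefore $\mathcal R(y):=\sum_t\mathbb Eh_t(y_t)$.

Finally, let

$$N(\lambda)=\sum_{t=1}^T\sup_{x\in\mathcal X}\mathbb E\big[\Gamma_t(x)^2\,\mathbf 1\{\Gamma_t(x)>\lambda\}\big].$$

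This function is nonincreasing. When $\Gamma_t>2G$, we have $\Gamma_t\le2(\Gamma_t-G)\le2\big((M-G)_++\|\zeta_t\|\big)$. Hence

$$N(0)\le4G^2T,\qquad N(2G)\le8(V+Q).\tag{6}$$

The next three lemmas concern a fixed price $\kappa$.

*Lemma 2:* Every continuous convex $W$ has a center.

*Proof:* Each constraint (3) defines a compact convex subset of $\mathcal X$. By Helly's theorem, it suffices to satisfy any $n+1$ of them. Let these correspond to affine functions $a_i$ with unit gradients $e_i$, and put $A=\bigcap_iA_{e_i}$. Markov's inequality for $\|z\|^2$ and the Gaussian tail bound give

$$\gamma(A)\ge1-\tfrac14-(n+1)\exp(-s^2/2)=\tfrac12 .$$

The point $x=\gamma(A)^{-1}\int_Ay(W,z)\,d\gamma$ lies in $\mathcal X$. For each $i$,

$$a_i(x)=\gamma(A)^{-1}\int_Aa_i(y(W,z))\,d\gamma\le2\int_{A_{e_i}}a_i(y(W,z))_+\,d\gamma.\qquad\blacksquare$$

Let $Z=\{z:\|z\|\le3\sqrt n\}$, and define the potential by

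$$\phi(W,z)=\min_{\mathcal X}(W+r_z),\qquad \Phi(W)=\frac1{\gamma(Z)}\int_Z\phi(W,z)\,d\gamma(z).$$

As an average of minima of affine functionals, $\Phi$ is concave in $W$. By strong convexity, $W+r_z$ exceeds its minimum by at least $\frac{\kappa}{4R}\|x-y(W,z)\|^2$ at $x\in\mathcal X$. Thus, for an affine function $a$ with gradient $g$,

$$\phi(W+a,z)\ge\phi(W,z)+a(y(W,z))-\frac{R\|g\|^2}{\kappa}.\tag{7}$$

The following lemma shows that the quadratic error in (7) disappears for nonnegative costs of moderate slope.

*Lemma 3:* Let $x$ be a center of $W$. Let $h:\mathbb R^n\to\mathbb R$ be convex and nonnegative on $\mathcal X$, and let $g\in\partial h(x)$. Then

$$h(x)\le8\big[\Phi(W+h)-\Phi(W)\big]+\frac{2R\|g\|^2}{\kappa}\,\mathbf 1\{\|g\|>\kappa/L\}.$$

*Proof:* Put $a(y)=h(x)+g^{\mathsf T}(y-x)$, so that $a\le h$. Put also $y_z=y(W,z)$ and $D(z)=\phi(W+h,z)-\phi(W,z)$. Since $h\ge0$ on $\mathcal X$, we have $D\ge0$ and

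$$I:=\Phi(W+h)-\Phi(W)\ge\int_ZD\,d\gamma .$$

If $g=0$, then $D\ge h(x)$, so $I\ge h(x)$. Otherwise let $e=g/\|g\|$. Applying (3) to $a/\|g\|$ gives

$$\int_{A_e}a(y_z)_+\,d\gamma\ge h(x)/2.\tag{8}$$

Suppose first that $\|g\|>\kappa/L$. By (7) and $D\ge0$, we have $D(z)\ge a(y_z)_+-R\|g\|^2/\kappa$. Integrating over $A_e\subset Z$ gives $I\ge h(x)/2-R\|g\|^2/\kappa$, which implies the claim.

Now suppose that $\|g\|\le\kappa/L$. Put $v=g/\tau$, so that $\|v\|\le1/s\le1/2$. The functions $W+a+r_{z+v}$ and $W+r_z$ differ by a constant, so both are minimized at $y_z$. Hence

$$\phi(W+h,z+v)\ge W(y_z)+r_{z+v}(y_z)+a(y_z)\ge\phi(W,z+v)+a(y_z).$$

It follows that $D(z+v)\ge a(y_z)_+$.

For $z\in A_e$, the point $z+v$ lies in $Z$, and the ratio of the Gaussian densities at $z+v$ and $z$ is

$$\exp\big(-v^{\mathsf T}z-\|v\|^2/2\big)\ge\exp(-9/8)\ge1/4 .$$

Therefore $I\ge\frac14\int_{A_e}D(z+v)\,d\gamma(z)\ge h(x)/8$ by (8). ∎

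*Lemma 4:* The proposals $\hat x_t$ of the learner with price $\kappa$ satisfy

$$\mathcal R(\hat x)\le16\kappa B+\frac R\kappa\Big(16V+4N\big(\tfrac{\kappa}{2L}\big)\Big).$$

*Proof:* For $z\in Z$, the function $r_z$ is $\kappa$-Lipschitz on $\mathcal X$. Thus $\min_{x\in\mathcal X}\{r_z(x)+\kappa\|x-y\|\}=r_z(y)$ for $y\in\mathcal X$. Exchanging the two minimizations in $\phi(W_t,z)$ gives

$$\Phi(W_t)=\Phi(W_{t-1}+f_t).$$

By (4) and the concavity of $\Phi$,

$$\Phi(W_t)\ge f_t(x_t^*)+\tfrac12\Phi(W_{t-1}+2h_t)+\tfrac12\Phi(W_{t-1}+2\xi_t).$$

Apply Lemma 3 to $2h_t$ and (7) to $2\xi_t$. With $\bar y_t=\gamma(Z)^{-1}\int_Zy(W_{t-1},z)\,d\gamma$, this yields

$$\begin{aligned}\Phi(W_t)-\Phi(W_{t-1})-f_t(x_t^*)\ge{}&\frac{h_t(\hat x_t)}8-\frac{R}{2\kappa}\Gamma_t(\hat x_t)^2\,\mathbf 1\Big\{\Gamma_t(\hat x_t)>\frac\kappa{2L}\Big\}\\&+\xi_t(\bar y_t)-\frac{2R}{\kappa}\|\zeta_t\|^2 .\end{aligned}\tag{9}$$

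Following the path $x_1^*,\dots,x_T^*$ in (2) shows that $W_T(x_T^*)\le\sum_tf_t(x_t^*)+\kappa\Delta$. Also, $r_z(x_T^*)-\min_{\mathcal X}r_z\le2\kappa R$ for $z\in Z$. The left sides of (9) therefore sum to at most $\kappa(\Delta+2R)\le2\kappa B$.

Both $\hat x_t$ and $\bar y_t$ are independent of $\theta_t$. In particular, $\mathbb E\xi_t(\bar y_t)=0$. Sum (9), take expectations and multiply by $8$. ∎

The next lemma shows that the losses from merging are summable over the levels. This keeps the number of learners out of the final bound.

*Lemma 5:* For $1\le k\le K$,

$$(1-2^{-k})\,\mathcal R(w^k)\le\min\Big\{\mathcal R(w^{k-1}),\ \mathcal R(x^k)+\frac{\kappa_kR}2\Big\}+2^{6-k}GR+\frac{68R(V+Q)}{\kappa_k}.$$

*Proof:* Drop the index $k$ from $b,c,q,p_t,S_t$. Put $\varepsilon=2^{-k-1}\le1/4$, so that $\varepsilon b=4GR$. The convex function

$$U(S)=\frac bc\int_0^c\ln\big(1+\exp((S-r)/b)\big)\,dr$$

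satisfies $U'=q$, $U(0)\le b^2/c$ and $U(S)\ge(S-c/2)_+$. The logistic function $\chi$ satisfies $\chi'=\chi(1-\chi)$ and $\int\chi'=1$, so

$$0\le q'\le1/c,\qquad q'\le\min\{q,1-q\}/b.\tag{10}$$

Set

$$\alpha_t=h_t(w_t^{k-1}),\quad\beta_t=h_t(x_t^k),\quad\delta_t=\alpha_t-\beta_t,\quad m_t=(1-p_t)\alpha_t+p_t\beta_t,$$

and $\eta_t=\zeta_t^{\mathsf T}(w_t^{k-1}-x_t^k)$. Then $S_t-S_{t-1}=\delta_t+\eta_t$. The remainder $J(d)=U(S_{t-1}+d)-U(S_{t-1})-p_td$ is convex and is at most $d^2/(2c)$. Consequently,

$$J(\delta_t+\eta_t)\le\tfrac12J(2\delta_t)+\eta_t^2/c .$$

Suppose that $|\delta_t|\le\varepsilon b$. By (10), both $\ln q$ and $\ln(1-q)$ are $(1/b)$-Lipschitz. Since $\exp(2\varepsilon)\le2$, we get $q'\le2\min\{p_t,1-p_t\}/b$ within distance $2|\delta_t|$ of $S_{t-1}$. Taylor's formula and $\alpha_t,\beta_t\ge0$ give

$$\tfrac12J(2\delta_t)\le2\varepsilon\min\{p_t,1-p_t\}\,|\delta_t|\le2\varepsilon m_t .$$

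If instead $|\delta_t|>\varepsilon b$, we use $\frac12J(2\delta_t)\le\delta_t^2/c$. Since $p_t\delta_t=\alpha_t-m_t$, in both cases

$$U(S_t)-U(S_{t-1})\le\alpha_t-(1-2\varepsilon)m_t+p_t\eta_t+\frac{\eta_t^2+\delta_t^2\,\mathbf 1\{|\delta_t|>4GR\}}c .$$

We have $\mathbb E\eta_t=\mathbb E[p_t\eta_t]=0$ and $\sum_t\mathbb E\eta_t^2\le4R^2V$. By (5), $|\delta_t|\le2R\max\{\Gamma_t(w_t^{k-1}),\Gamma_t(x_t^k)\}$. Hence, by (6),

$$\sum_t\mathbb E\big[\delta_t^2\,\mathbf 1\{|\delta_t|>4GR\}\big]\le8R^2N(2G)\le64R^2(V+Q).$$

Summing over $t$ gives

$$(1-2\varepsilon)\sum_t\mathbb Em_t\le\mathcal R(w^{k-1})-\mathbb EU(S_T)+\frac{b^2+68R^2(V+Q)}c .$$

By Jensen's inequality, $\mathbb EU(S_T)\ge\big(\mathcal R(w^{k-1})-\mathcal R(x^k)-c/2\big)_+$. By convexity, $h_t(w_t^k)\le m_t$. Substituting $c=\kappa_kR$ and $b^2/c=2^{6-k}GR$ completes the proof. ∎

We can now state the main result. Its constant has not been optimized.

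***Theorem 1:*** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\operatorname{Reg}(T)\le3400\,\min\Big\{\sqrt{RB\,(V+Q)}+4GLB,\ \ G\sqrt{RBT}\Big\},\tag{11}$$

*where $B=R+\Delta$ and $L=6\sqrt{2n\ln(4n+4)}$.*

*Proof:* Fix $k\in\{0,\dots,K\}$. In Lemma 5, use the first entry of the minimum at all levels above $k$, and the second entry at level $k$. For $k=0$, use $w^0=x^0$ instead of the latter. Since $\prod_{j\ge1}(1-2^{-j})\ge1/4$ and $\sum_{j\ge k}\kappa_j^{-1}\le\frac87\kappa_k^{-1}$,

$$\operatorname{Reg}(T)\le4\mathcal R(x^k)+2\kappa_kR+256GR+\frac{311R(V+Q)}{\kappa_k}.$$

Lemma 4, together with $G\le\kappa_k$ and $R\le B$, gives

$$\operatorname{Reg}(T)\le322\kappa_kB+\frac R{\kappa_k}\Big(375(V+Q)+16N\big(\tfrac{\kappa_k}{2L}\big)\Big).\tag{12}$$

For every $\kappa\in[G/8,\kappa_K]$, some $\kappa_k$ lies in $[\kappa,8\kappa]$. Note also that $\kappa_K\ge G\sqrt T$.

First take $\kappa=G\sqrt{RT/B}$. It lies in this range because $R\le B\le2RT$. By (6), (12) and $V+Q\le2G^2T$,

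$$\operatorname{Reg}(T)\le(2576+814)\,G\sqrt{RBT}.\tag{13}$$

Next take $\kappa=\max\{4GL,\sqrt{R(V+Q)/B}\}$. If $\kappa\le\kappa_K$, choose $\kappa_k\in[\kappa,8\kappa]$. Then $N(\kappa_k/(2L))\le N(2G)\le8(V+Q)$, and (12) gives

$$\operatorname{Reg}(T)\le(2576+503)\,\kappa B .$$

If $\kappa>\kappa_K$, then $\kappa B\ge G\sqrt T\,B\ge G\sqrt{RBT}$, and (13) gives $\operatorname{Reg}(T)\le3390\,\kappa B$. In both cases, the inequality $\kappa B\le\sqrt{RB(V+Q)}+4GLB$ finishes the proof. ∎

*Corollary 1:* Let Assumptions 1–3 hold.

(a) If $M(x,\theta)\le G$ on $\mathcal X\times\Theta$, then for every horizon

$$\operatorname{Reg}(T)=\mathcal O\Big(\sqrt{RBV}+G\sqrt{n\log(n+1)}\,B\Big).$$

(b) If the costs are differentiable and $\mathbb E_{\mathcal P_t}\|\nabla f(x,\theta)-\mathbb E_{\mathcal P_t}\nabla f(x,\cdot)\|^2\le\sigma^2$ for all $x\in\mathcal X$ and all $t$, then (1) holds. The gradients need not be bounded or Lipschitz continuous.

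*Proof:* In (a), $Q=0$. In (b), Lemma 1 gives $V\le\sigma^2T$. Since $\|\mathbb E\nabla f\|\le G$, we also have $(\|\nabla f\|-G)_+\le\|\nabla f-\mathbb E\nabla f\|$, so $Q\le\sigma^2T$. ∎

We do not claim that an exact center can be computed efficiently. However, $y(W_{t-1},z)$ is the last component $y_t$ of a solution of the convex program

$$\min_{y_1,\dots,y_t\in\mathcal X}\ \sum_{i<t}\big(f_i(y_i)+\kappa\|y_{i+1}-y_i\|\big)+r_z(y_t).$$

The following variant solves only polynomially many such programs and keeps the same noise term.

*Corollary 2:* In step 1 of Algorithm 1, replace each center by the average of $y(W_{t-1}^k,z)$ over $T^2$ fresh independent draws of $z$ from $\gamma$ conditioned on $A=\{\|z\|\le2\sqrt n\}$. Then (11) holds with a different universal constant and with $L=6\sqrt n\max\{2,\sqrt{2\ln T}\}$.

*Proof:* Redefine $s=\max\{2,\sqrt{2\ln T}\}$. Let $\bar x$ and $\bar x_e$ be the conditional means of $y(W_{t-1}^k,z)$ on $A$ and on $A_e$. We have

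$$\gamma(A)\ge\tfrac34,\qquad\gamma(A\setminus A_e)\le\min\{\exp(-2),1/T\}.$$

Hence $\gamma(A_e)\ge1/2$, so $\bar x_e$ satisfies (3) in direction $e$. Moreover, $\|\bar x-\bar x_e\|\le3R/T$.

The sample average $\hat x_t$ therefore satisfies (3) in all directions, with the additive error $\rho_t=3R/T+\|\hat x_t-\bar x\|$. This error is independent of $\theta_t$, and $\mathbb E\rho_t\le4R/T$.

The proof of Lemma 3 uses only (3) and $s\ge2$, so its bound increases by $\|g\|\rho_t$. The bound of Lemma 4 then increases by at most $\sum_t\mathbb E[\Gamma_t(\hat x_t)\rho_t]\le8GR$. The rest of the analysis is unchanged. ∎

**Example cont'd.** The vector $\zeta_t=-\operatorname{sign}(\nu_t)u_t$, with $\operatorname{sign}(0)=0$, is a mean-zero subgradient of $f_t$ at $x_t^*$. It is thus a multiplier, so $V\le\epsilon G^2T$ and $Q=0$. The regret is

$$\mathcal O\big(G\sqrt{\epsilon RBT}+G\sqrt{n\log(n+1)}\,B\big),$$

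whatever the size of the outliers. For fixed $n,G,R$, with $\Delta=R\sqrt T$ and $\epsilon=T^{-1/2}$, this is $\mathcal O(T^{1/2})$. The bounds of [1], [3], [4] give $\mathcal O(T^{3/4})$.

## III. Lower Bounds

This section examines the sharpness of Theorem 1. Here $\mathcal X$ is the ball of radius $R$, $\Delta\in[0,RT]$ is a drift budget, and $B=R+\Delta$. The constructions adapt the usual block argument [3]–[5] and the hypercube example from convex body chasing (see [11]).

Form $m=1+\lfloor\Delta/(2R)\rfloor\le T$ blocks of length $\ell=\lfloor T/m\rfloor$. Any remaining slots repeat the last distribution and contribute nonnegative regret. Optima that are constant on each block have drift at most $\Delta$. Since $\ell\ge T/(2m)$,

$$Rm\ge B/3,\qquad Rm\sqrt\ell\ge\sqrt{RBT/6}.\tag{14}$$

***Theorem 2:*** *Let $0<\sigma\le G$. For every algorithm, possibly randomized and informed of all parameters, there is an instance with differentiable convex costs, gradient norms at most $G$, gradient variance at most $\sigma^2$ everywhere, and unique optima of drift at most $\Delta$, on which*

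$$\operatorname{Reg}(T)\ge\frac1{32}\Big(\sigma\sqrt{RBT}+G\min\big\{\sqrt n\,B,\sqrt{RBT}\big\}\Big).$$

*Proof:* We give two random families of instances and bound the average regret over each. Write $x(i)$ for the $i$th coordinate of $x$.

*Noise term.* Let $f(x,\theta)=\theta\,x(1)$ with $\theta\in\{\pm\sigma\}$, and put $\eta=1/(4\sqrt\ell)$. For each block, draw an independent uniform sign $\omega$ and let $\mathbb E\theta=-\omega\eta\sigma$ throughout the block. The optimum is $(\omega R,0,\dots,0)$, and the excess cost of $x$ is $\eta\sigma(R-\omega x(1))$.

The Kullback–Leibler divergence between the two possible laws of the block's samples is

$$\ell\eta\ln\frac{1+\eta}{1-\eta}\le3\ell\eta^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\mathbb E[\omega x_t(1)]\le R/2$ throughout the block. By (14), the average regret is at least $\sigma Rm\sqrt\ell/8\ge\sigma\sqrt{RBT}/20$.

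*Dimension term.* Put $d=\min\{n,\ell\}$, $a=R/\sqrt d$ and $\rho=\min\{\sigma^2/(4G^2),1/(2T)\}$. Let

$$\psi(r)=\sqrt{r^2+a^2/4}-a/2\ \ge\ \big(|r|-a/2\big)_+.$$

For each block, draw $u=a(\omega_1,\dots,\omega_d,0,\dots,0)$ with independent uniform signs. In the $i$th slot of the block, the sampled cost is $G\psi(\|x-u\|)$ with probability $\rho$. Otherwise it is $G\psi(x(i)-a\omega_i)$ if $i\le d$, and zero if $i>d$. The sample $\theta$ specifies only the selected function. The unique optimum is $u$, the gradient norms are at most $G$, and the variance is at most $4\rho G^2\le\sigma^2$.

Fix $i\le d$. With probability $(1-\rho)^{i-1}$, no earlier sample of the block is of the first kind. On that event $\omega_i$ is independent of $x_t$, so $|x_t(i)-a\omega_i|$ has conditional mean at least $a$. The slot thus contributes at least $(1-\rho)^iGa/2\ge Ga/4$. By (14), the average regret is at least

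$$\tfrac14GRm\sqrt d\ge\tfrac1{12}G\min\{\sqrt n\,B,\sqrt{RBT}\}.$$

In each family some instance has regret at least the average. The inequality $\max\{X/20,Y/12\}\ge(X+Y)/32$ completes the proof. ∎

These instances satisfy both hypotheses of Corollary 1. Thus (1) is minimax optimal up to a universal constant whenever the noise term dominates or $T\le nB/R$. In all cases it is optimal up to a factor $\mathcal O(\sqrt{\log(n+1)})$.

The last result shows that the tail $Q$ cannot be dropped from (11), and that the algorithm of [1] cannot attain (11).

*Proposition 1:* Let $n=1$ and $T\ge2$.

(a) For every algorithm and every $\sigma\in(0,G]$, some instance satisfying Assumptions 1–3 has $V=0$, $Q\le\sigma^2T$, drift at most $\Delta$, and regret at least $\sigma\sqrt{RBT}/7$.

(b) For projected SGD with any constant step size $\eta>0$ and any starting point $x_1$, some instance with $V=Q=0$ and drift at most $\Delta$ has regret at least $G\sqrt{RBT}/15$. On that instance, Algorithm 1 has regret $\mathcal O(GB)$.

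*Proof:* (a) Draw an independent uniform sign $\omega$ for each block. Let the sampled cost be $\sigma\sqrt\ell\,|x-\omega R|$ with probability $1/\ell$, and zero otherwise. Then $\zeta_t=0$ is a multiplier and $\mathbb EM^2=\sigma^2$.

In each slot, $\omega$ is still unrevealed with probability at least $(1-1/\ell)^{\ell-1}\ge\exp(-1)$. On that event the expected excess cost is $\sigma R/\sqrt\ell$. Summing and using (14) gives the claim.

(b) Use the costs $G|x-\theta_t|$ with deterministic $\theta_t$, and put $\lambda=\eta G$.

If $\lambda\ge R/(2\sqrt\ell)$, take a constant $\theta\in[-R/2,R/2]$ outside the countable set $\{x_1,R,-R\}+\lambda\mathbb Z$. The iterates never equal $\theta$, and each step either has length $\lambda$ or ends at $\pm R$. Hence

$$|x_t-\theta|+|x_{t+1}-\theta|\ge\min\{\lambda,R/2\}\ge R/(2\sqrt\ell).$$

Since $\lfloor T/2\rfloor\ge m\ell/3$, the regret is at least $GRm\sqrt\ell/6$.

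If $\lambda<R/(2\sqrt\ell)$, let $\theta$ in each block be an endpoint of $\mathcal X$ farthest from the block's first iterate. This sequence can be fixed in advance because the iterates are deterministic. The distance to $\theta$ stays at least $R/2$ for the first $\lceil\sqrt\ell\rceil$ slots of each block, so the regret is at least $GRm\sqrt\ell/2$.

In both cases, (14) gives the claim. ∎

## IV. Conclusion

For Lipschitz convex costs, the horizon in the $\sqrt{T\Delta}$ bound of [1] can be replaced by the total noise at the optimal points. The price is an additive term that is linear in $R+\Delta$ and independent of the horizon. The guarantee needs no knowledge of the noise or the drift, and it extends to gradients with a finite second moment through a tail term that cannot be dropped. Two questions remain open here: whether the factor $\sqrt{\log(n+1)}$ can be removed, and how much of the improvement survives with only one gradient per sample.

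## Appendix: Proof of Lemma 1

Consider the measurable selections $g(\theta)\in\partial f(x_t^*,\theta)$. By Assumption 3, they form a nonempty, bounded, closed and convex subset of $L^2(\mathcal P_t;\mathbb R^n)$. This set is weakly compact, so the set $\mathcal C$ of their means is compact and convex.

Fix $x\in\mathcal X$. By measurable selection, some such $g$ makes $g(\theta)^{\mathsf T}(x-x_t^*)$ equal to the directional derivative of $f(\cdot,\theta)$ at $x_t^*$ along $x-x_t^*$. By monotone convergence, its mean is the corresponding directional derivative of $F_t$. That derivative is nonnegative because $x_t^*$ is optimal. Thus

$$\min_{x\in\mathcal X}\max_{c\in\mathcal C}c^{\mathsf T}(x-x_t^*)\ge0 .$$

The minimax theorem gives a single selection $g$ with $(\mathbb Eg)^{\mathsf T}(x-x_t^*)\ge0$ for all $x\in\mathcal X$. Put $\zeta_t=g-\mathbb Eg$. Then $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le G^2$. For every $x\in\mathcal X$,

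$$f(x,\theta)-f(x_t^*,\theta)-\zeta_t(\theta)^{\mathsf T}(x-x_t^*)\ge(\mathbb Eg)^{\mathsf T}(x-x_t^*)\ge0 .$$

For differentiable costs, the gradient is the only selection. ∎
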